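# Uniqueness of Kantorovich Potentials via Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Staudt, Hundrieser and Munk proved that uniqueness of Kantorovich potentials passes from the connected components of a support to the whole support, given a non-degenerate optimal plan and continuous conjugate potentials. This note gives a short proof of their theorem in full generality. The difference of two potentials has the same distribution as the opposite difference of their conjugates. The latter therefore takes finitely many values and is constant on connected sets, after which a single level set settles the claim. One argument covers both continuity hypotheses of the theorem and its extensions to countably many components. Two examples mark the limits of the statement.

## 1 Introduction

Let $\mu$ and $\nu$ be Borel probability measures on Polish spaces $X$ and $Y$, and let $c\colon X\times Y\to[0,\infty)$ be continuous. The optimal transport cost is

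$$
T_c(\mu,\nu)=\inf_{\pi\in\mathcal C(\mu,\nu)}\int c\,\mathrm d\pi ,
$$

where $\mathcal C(\mu,\nu)$ is the set of couplings, or plans. The dual problem is solved by pairs $(f,f^c)$ consisting of a *Kantorovich potential* and its $c$-transform. The potentials are called *unique* if any two of them differ by a constant $\mu$-almost surely.

When the support of $\mu$ is disconnected, each component could carry its own constant. Staudt, Hundrieser and Munk (2022) found general conditions that exclude this. The basic form of their result is as follows.

**Theorem 1** (Staudt, Hundrieser and Munk). *Let $T_c(\mu,\nu)<\infty$, and let the supports of $\mu$ and $\nu$ have finitely many connected components $(X_i)_{i\in I}$ and $(Y_j)_{j\in J}$. The Kantorovich potentials are unique provided that*

1. *the transform $f^c$ of every Kantorovich potential is continuous on $\operatorname{supp}\nu$,*
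2. *$\mu(\bigcup_{i\in I'}X_i)\ne\nu(\bigcup_{j\in J'}Y_j)$ whenever $\emptyset\ne I'\subsetneq I$ and $\emptyset\ne J'\subsetneq J$,*
3. *for some optimal plan $\pi$ and every $i\in I$, the transport problem from $\mu|_{X_i}/\mu(X_i)$ to $\pi(X_i\times\cdot)/\mu(X_i)$ has unique Kantorovich potentials.*

This note reproves the theorem together with its stronger forms, Theorem 2 and Corollary 1 below. The idea is to compare two potentials through $u=f_1-f_2$ and $v=f_2^c-f_1^c$, which satisfy $u(x)=v(y)$ for $\pi$-almost all $(x,y)$. By condition 3, $u$ has finitely many values up to a null set, and hence so does $v$. By condition 1, $v$ is then constant on every $Y_j$. Corresponding level sets of $u$ and $v$ are thus unions of components with equal mass, and condition 2 leaves room for only one level.

Section 2 compares this argument with earlier ones. Section 3 fixes the definitions and proves the restriction property. Section 4 states the general results and examines their hypotheses, and Section 5 proves them. Appendix A verifies that the definition of a potential does not depend on the optimal plan. Only basic measure theory and topology are assumed.

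**Notation.** The assumptions on $X,Y,c,\mu,\nu$ above, including $T_c(\mu,\nu)<\infty$, remain in force throughout. We write $(f\oplus g)(x,y)=f(x)+g(y)$ and $\rho h=\int h\,\mathrm d\rho$. The support $\operatorname{supp}\rho$ of a finite Borel measure is the smallest closed set of full measure. "Continuous on $A$" means that the restriction to $A$ is real-valued and continuous (see Example 1).

## 2 Related work

On finite spaces, dual uniqueness under non-degeneracy belongs to the classical theory of transportation problems (Klee and Witzgall, 1968; Hung, Rom and Waren, 1986). Acciaio and Neumann (2025) characterize dual uniqueness there by the connectedness of the bipartite graph of pairs charged by optimal plans.

For continuous measures, Yang et al. (2023) obtained a Euclidean criterion independently of Staudt et al. More recently, Ford (2026, Theorem 1.3) proved a graph criterion for $C^1$ costs on $\mathbb R^d$ and bounded supports, where the pieces of both supports are rectifiably connected. Those hypotheses allow potentials to be recovered by integration along curves on either side. They are not available in Theorem 2, where the cost is merely continuous and no uniqueness is assumed on the sets $Y_j$.

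The only earlier proof of the full theorem that I know is the original one. It fixes a potential on each $X_i$ and represents global potentials by vectors of offsets. It then constructs *contact points*, where the closures of the regions supplied by two components meet. Limits along sequences in $\operatorname{supp}\pi$ determine the difference of two offsets, and chains of such links determine all of them. The construction is carried out in two versions, one for each continuity hypothesis. It also rests on auxiliary results that turn almost sure identities into pointwise ones on projections of $\operatorname{supp}\pi$, using sequential continuity of potentials and the universal measurability of analytic sets.

The proof below needs no contact points, sequences, chains or projections. Two of its three steps use known ideas. Step 1 is the standard restriction property (Villani, 2008, Theorems 4.6 and 5.19), which Staudt et al. also use and which is proved directly here. Step 3 is the mass balance argument behind the finite and graph criteria, applied to a level set. The simplification comes from Step 2, which replaces the linking construction by the fact that a continuous function with finitely many values is constant on connected sets.

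## 3 Kantorovich potentials

For functions $f$ on $X$ and $g$ on $Y$ with values in $\mathbb R\cup\{-\infty\}$, put

$$
f^c(y)=\inf_{x\in X}\big(c(x,y)-f(x)\big),\qquad g^c(x)=\inf_{y\in Y}\big(c(x,y)-g(y)\big).
$$

A function $f\colon X\to\mathbb R\cup\{-\infty\}$ is *$c$-concave* if $f\not\equiv-\infty$ and $f=g^c$ for some $g$. In that case $f$ and $f^c$ are upper semicontinuous, hence Borel. Neither takes the value $+\infty$, and $f\oplus f^c\le c$.

Following Staudt et al., a (generalized) *Kantorovich potential* is a $c$-concave $f$ with $\pi(f\oplus f^c)=T_c(\mu,\nu)$ for an optimal plan $\pi$. Since $f\oplus f^c\le c$ and $\pi c<\infty$, this says exactly that

$$
f\oplus f^c=c\qquad\pi\text{-almost surely.}\tag{1}
$$

The choice of the optimal plan does not matter (Appendix A). We write $S_c(\mu,\nu)$ for the set of potentials. By (1), $f$ is finite $\mu$-almost surely and $f^c$ is finite $\nu$-almost surely. Neither is assumed to be integrable.

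**Restrictions.** Let $\pi$ be optimal and let $A\subset X$ be closed with $\mu(A)>0$. Put $\pi_A=\pi|_{A\times Y}/\mu(A)$. The *$A$-restricted problem* is the transport problem between the marginals $\mu_A$ and $\nu_A$ of $\pi_A$, with cost $c_A=c|_{A\times Y}$.

**Lemma 1.** *If $f\in S_c(\mu,\nu)$, then $f|_A\in S_{c_A}(\mu_A,\nu_A)$.*

*Proof.* The plan $\pi_A$ has finite cost. It is optimal, since a cheaper $\gamma\in\mathcal C(\mu_A,\nu_A)$ would yield a plan $\pi+\mu(A)(\gamma-\pi_A)\in\mathcal C(\mu,\nu)$ cheaper than $\pi$.

Write $f=g^c$ and $h=f|_A$. Then $h=g^{c_A}$, and $h$ is finite $\mu_A$-almost surely, so $h$ is $c_A$-concave. Moreover $h^{c_A}\ge f^c$, because the infimum runs over a smaller set. Hence

$$
c=f\oplus f^c\le h\oplus h^{c_A}\le c\qquad\pi_A\text{-almost surely.}\qquad\square
$$

## 4 Uniqueness

Suppose that the supports have at most countably many connected components,

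$$
\operatorname{supp}\mu=\bigcup_{i\in I}X_i,\qquad\operatorname{supp}\nu=\bigcup_{j\in J}Y_j .
$$

These components are closed. For $I'\subset I$ and $J'\subset J$, let $X_{I'}$ and $Y_{J'}$ denote the corresponding unions. A plan $\pi$ is *degenerate* if some $I'$ and $J'$ satisfy

$$
0<\mu(X_{I'})=\pi(X_{I'}\times Y_{J'})=\nu(Y_{J'})<1.\tag{2}
$$

The main theorem of Staudt et al. can now be stated in full.

**Theorem 2** (Uniqueness, disconnected support). *Let $I$ be finite and $J$ at most countable. Suppose that each $f\in S_c(\mu,\nu)$ satisfies one of the following conditions:*

1. *$f^c$ is continuous on $\operatorname{supp}\nu$;*
2. *for every $j$ with $\nu(Y_j)>0$, the function $f^c$ is continuous on $Y_j$ and the set $\operatorname{supp}(\nu|_{Y_j})$ is connected.*

*Suppose also that $\pi$ is a non-degenerate optimal plan whose $X_i$-restricted problems all have unique Kantorovich potentials. Then the Kantorovich potentials between $\mu$ and $\nu$ are unique.*

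The next two paragraphs examine the hypotheses. Their examples play no role in the proofs of Section 5.

**Continuity.** A transform $f^c$ may take the value $-\infty$, so the meaning of continuity matters. Both the original proof and the present one use real-valued continuity. The theorem would be false for continuity into $[-\infty,\infty)$.

**Example 1.** Let $X=\{x\in\mathbb R:|x|\ge1\}$ and $Y=[-1,1]$. Put $c(x,y)=x^2|y|$ if $xy\ge0$, and $c(x,y)=4x^2|y|$ otherwise. Let $\nu$ have density $|y|$, let $\pi$ be its image under $y\mapsto(1/y,y)$, and let $\mu$ be the first marginal of $\pi$. For $t\in[0,1]$, define the integrable functions

$$
f_t(x)=2|x|+t\,\mathbf 1_{x>0},\qquad g_t(y)=-1/|y|-t\,\mathbf 1_{y>0},
$$

with $g_t(0)=-\infty$. The inequality of arithmetic and geometric means gives $f_t\oplus g_t\le c$, with equality when $xy=1$. Hence $\pi$ is optimal and every $f_t=g_t^c$ is a potential, so uniqueness fails. The plan is non-degenerate because $\operatorname{supp}\nu$ is connected.

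Now let $h$ be any potential of the $[1,\infty)$-restricted problem. By upper semicontinuity, its equality set in (1) is closed, so it contains $(x,1/x)$ for all $x\ge1$. Thus, for $x,x'\ge1$,

$$
h(x')-h(x)\le c(x',1/x)-c(x,1/x)\le2(x'-x)+(x'-x)^2 .
$$

Exchanging $x$ and $x'$ shows that $h(x)-2x$ has derivative zero and is constant. The other half-line is symmetric, so both restricted problems have unique potentials.

By Lemma 1, every $f\in S_c(\mu,\nu)$ therefore equals $2|x|$ plus a constant on each half-line. Consequently $f^c$ equals $-1/|y|$ plus a constant on each side of $0$, and $f^c(0)=-\infty$. All these transforms are continuous as maps into $[-\infty,\infty)$.

**Countable index sets.** Staudt et al. extend Theorem 2 to countable $I$ in two situations. The following statement contains both, and lets the alternative depend on $j$.

**Corollary 1.** *Let $I$ and $J$ be at most countable. Let $\pi$ be a non-degenerate optimal plan whose $X_i$-restricted problems have unique potentials whenever $\mu(X_i)>0$. Suppose that each $j$ with $\nu(Y_j)>0$ satisfies one of the following conditions:*

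1. *$f^c$ is continuous on $Y_j$ for all $f\in S_c(\mu,\nu)$, the set $\operatorname{supp}(\nu|_{Y_j})$ is connected, and $I_j=\{i:\pi(X_i\times Y_j)>0\}$ is finite;*
2. *$Y_j$ is a single point.*

*Then the Kantorovich potentials between $\mu$ and $\nu$ are unique.*

Some additional hypothesis is necessary, because a continuous function on an interval can take countably many values almost everywhere without being constant.

**Example 2.** Let $C\subset[0,1]$ be a Cantor set that contains $0$ and $1$ and has Lebesgue measure $\lambda(C)>0$. Let $(G_n)_{n\in\mathbb N}$ be its gaps. Take $X=\mathbb N$, $Y=[0,1]$ and $c(n,y)=\operatorname{dist}(y,G_n)$. Let $\nu$ be uniform on $[0,1]\setminus C$, and put $\mu(\{n\})=\nu(G_n)$.

The plan $\pi=\sum_n\delta_n\otimes\nu|_{G_n}$ has cost zero, and it is non-degenerate because $\operatorname{supp}\nu=[0,1]$. The restricted problems have one-point sources, so their potentials are unique. The transform of every potential is $1$-Lipschitz. Thus all hypotheses of Theorem 2 hold except the finiteness of $I$.

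The function $w(y)=\lambda(C\cap[0,y])$ is $1$-Lipschitz and has a constant value $w_n$ on $G_n$. Hence $w_n-w(y)\le c(n,y)$, with equality for $y\in G_n$. So $n\mapsto w_n=(-w)^c(n)$ is a potential. It is not constant, because $w$ is continuous and non-constant and the union of the gaps is dense. Since $0$ is also a potential, uniqueness fails.

## 5 Proofs of the main results

*Proof of Theorem 2.* Let $f_1,f_2\in S_c(\mu,\nu)$. Define

$$
u=f_1-f_2,\qquad v=f_2^c-f_1^c ,
$$

with value $0$ on the null sets where a term is infinite. Subtracting the two instances of (1) gives

$$
u(x)=v(y)\qquad\text{for }\pi\text{-almost all }(x,y).\tag{3}
$$

**Step 1.** *On each $X_i$, the function $u$ equals a constant $a_i$ $\mu$-almost surely.*

This is trivial if $\mu(X_i)=0$. Otherwise $f_1|_{X_i}$ and $f_2|_{X_i}$ are potentials of the $X_i$-restricted problem by Lemma 1, and these are unique by assumption.

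**Step 2.** *On each $Y_j$, the function $v$ equals a constant $b_j$ $\nu$-almost surely.*

We may assume $\nu(Y_j)>0$. If both potentials satisfy condition 1, put $\rho=\nu$ and $Z=Y_j$. Otherwise put $\rho=\nu|_{Y_j}$ and $Z=\operatorname{supp}\rho\subset Y_j$, which is connected by condition 2. In either case, $v$ is continuous on $\operatorname{supp}\rho$, and $Z$ is a connected subset of $\operatorname{supp}\rho$ with $\nu(Y_j\setminus Z)=0$.

By (3) and Step 1, $v$ lies $\rho$-almost everywhere in the finite set $F=\{a_i:i\in I\}$. The set $\{y\in\operatorname{supp}\rho:v(y)\in F\}$ is therefore closed and of full $\rho$-measure, so it is all of $\operatorname{supp}\rho$. Hence $v(Z)$ is a connected subset of $F$, that is, a single point.

**Step 3.** *The function $u$ is $\mu$-almost surely constant.*

Choose $k$ with $\mu(X_k)>0$, and put $I'=\{i:a_i=a_k\}$ and $J'=\{j:b_j=a_k\}$. By Step 1, (3) and Step 2, $\pi$-almost every $(x,y)$ satisfies

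$$
x\in X_{I'}\iff u(x)=a_k\iff v(y)=a_k\iff y\in Y_{J'} .
$$

Therefore

$$
0<\mu(X_{I'})=\pi(X_{I'}\times Y_{J'})=\nu(Y_{J'}).
$$

Since $\pi$ is non-degenerate, this common value is $1$. Thus $f_1-f_2=a_k$ holds $\mu$-almost surely. $\square$

*Proof of Corollary 1.* Steps 1 and 3 hold unchanged for countable $I$. Step 2 is trivial if $Y_j$ is a point or a null set. For any other $j$, the measure $\pi|_{X\times Y_j}$ is concentrated on $X_{I_j}\times Y_j$. So Step 2 applies with $\rho=\nu|_{Y_j}$, $Z=\operatorname{supp}\rho$ and the finite set $F=\{a_i:i\in I_j\}$. $\square$

*Proof of Theorem 1.* Sets $I'$ and $J'$ satisfying (2) would be non-empty and proper, with $\mu(X_{I'})=\nu(Y_{J'})$. Condition 2 of Theorem 1 excludes this. Hence $\pi$ is non-degenerate, and Theorem 2 applies. $\square$

## A Auxiliary results

The following known fact underlies the definition of $S_c(\mu,\nu)$. Staudt et al. take it from Beiglböck and Schachermayer (2011, Lemma 1.1). The standard truncation proof is included for completeness.

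**Lemma 2.** *If a $c$-concave $f$ satisfies (1) for one optimal plan $\pi$, then it does so for every optimal plan $\pi'$.*

*Proof.* Let $\tau_n(t)=\max(-n,\min(t,n))$, and put $s=f\oplus f^c$ and $s_n=\tau_n(f)\oplus\tau_n(f^c)$. The plans have the same marginals, so $s$ is almost surely finite under both, and $\pi's_n=\pi s_n$.

The map $\tau_n$ is odd, non-decreasing and $1$-Lipschitz. Wherever $s$ is finite, $s_n$ therefore lies between $0$ and $s$, and it converges to $s$. In particular, $s_n\le c$ holds $\pi'$-almost surely and $0\le s_n\le c$ holds $\pi$-almost surely. Since $\pi'c=\pi c<\infty$, Fatou's lemma and dominated convergence give

$$
0\le\pi'(c-s)\le\liminf_{n\to\infty}\pi'(c-s_n)=\lim_{n\to\infty}\pi(c-s_n)=0 .
$$

Hence $s=c$ holds $\pi'$-almost surely. $\square$
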